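# Sharp Stochastic Separability of Classes with Independent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded object classes have been modelled as random vectors with independent components and bounded total variance. The known separation bounds for this model come from Chebyshev's inequality and use only that the components are uncorrelated. We ask what independence itself is worth: given the means and the variances, how large can the error of the best projection be?

We determine this error to first order, uniformly in the dimension. If $d$ is the standardized difference of the class means, it is $(1+o(1))/N(d)^2$ as $\|d\|_2\to\infty$, where

$$N(d)=\min_{r\ge0}\Big\{2r+\sum_i\big(\sqrt{d_i^2+r^2}-r\big)\Big\}.$$

This is the Akemann–Ostrand norm of free group theory. It replaces the Mahalanobis distance $\|d\|_2$ and improves the classical error bound by a factor of up to four.

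The proof has two parts.

1. We prove a concentration inequality for random directions with Pareto-distributed coordinates. These directions attain the bound using only the means and the variances.

2. We construct two classes for which no direction does better, even one chosen with full knowledge of the distributions.

As consequences, we obtain a necessary and sufficient condition for separability under bounded total variance and the sharp minimal embedding dimension.

## 1 Introduction

High-dimensional data are often easier to separate by hyperplanes than low-dimensional intuition suggests. Gorban and Tyukin [7] showed that one random point can be separated from an exponentially large random sample. Grechuk, Gorban and Tyukin [8] obtained optimal bounds of this kind for broad families of distributions. These results concern points drawn from a single distribution.

Zhang [16] turned to two classes $X,Y\in\mathbb R^n$. Each has independent components and bounded total variance, and their means differ by $\mu=\mu_X-\mu_Y\ne0$. The quality of a direction $w$ is measured by

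$$\operatorname{err}(w)=p\big(w^\top X\le w^\top Y\big).$$

That paper uses a two-layer Chebyshev argument, with one layer for the data and one for a uniformly random direction. It leaves open the optimal choice of direction and the minimal embedding dimension. Its separability theorem also needs an additional hypothesis, which we identify in Section 3.

The benchmark for such questions is classical. Let $s_i^2$ be the variance of $X_i-Y_i$ and let $d_i=|\mu_i|/s_i$. Cantelli's inequality along Fisher's direction $w_i=\mu_i/s_i^2$ gives

$$\inf_w\operatorname{err}(w)\le\frac1{1+\|d\|_2^2}.\tag{1}$$

If the components of $X-Y$ are merely uncorrelated, (1) is sharp, because $X-Y$ can have an atom of this mass at the origin. Bounds of this form go back to Marshall and Olkin [11] and underlie the minimax probability machine of Lanckriet et al. [10].

The left side of (1) is also the Tukey halfspace depth of the origin under the law of $X-Y$. Dutta, Ghosh and Chaudhuri [5] studied this depth for independent components with summable variances, using the bound $\|d\|_2^{-2}$. Singha, Kratz and Vadlamani [13] studied its decay for a fixed distribution. To our knowledge, (1) has remained the best bound to first order for product measures with given variances.

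There is a reason to expect no improvement. For every fixed direction, independent components can already produce an error of at least $1/(3+\|d\|_2^2)$, through the rare large jumps that also spoil the sample mean (Catoni [3]). However, a single product measure cannot in general be this bad in all directions at once. We show that the largest possible value of $\inf_w\operatorname{err}(w)$ is governed by

$$N(d)=\min_{r\ge0}\Big\{2r+\sum_{i=1}^n\big(\sqrt{d_i^2+r^2}-r\big)\Big\}.\tag{2}$$

Akemann and Ostrand [1] showed that $N(d)$ is the operator norm of $\sum_i d_i\lambda(g_i)$, where $g_1,\dots,g_n$ freely generate a free group and $\lambda$ is its regular representation. In particular, $N(1,\dots,1)=2\sqrt{n-1}$ for $n\ge2$, which is the spectral radius of the $n$-regular tree. Our proofs use no operator algebra. The formula arises as the solution of the separation problem.

Several ingredients come from other fields. Huber [9] and Ramdas and Manole [12] improved Chebyshev's inequality by adding noise or randomizing the threshold. Delage, Kuhn and Wiesemann [4] studied when randomized decisions help under distributional ambiguity. Our one substantial external tool is a theorem of Blanchet, Lam, Liu and Wang [2] on sums with prescribed marginals, which builds on the joint mixability theory of Wang and Wang [15]. Our lower bound is modelled on the piecewise linear dual functions of Embrechts and Puccetti [6]. The constant four has a counterpart in the merging of $p$-values by the power mean of exponent $-1/2$, due to Vovk and Wang [14].

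Section 2 constructs the random directions and proves their concentration property. Section 3 proves the matching lower bound and the separability theorems. Elementary properties of $N$ are collected in the appendix.

## 2 Projection Measure Concentration along Pareto Directions

A large value of a sum of independent variables is usually caused by a single summand. We need a version of this familiar principle that involves only variances.

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent centered random variables, and let $v=\sum_i\mathbb Ex_i^2<\infty$. For $t>0$ and $0<\theta<1/2$,*

$$p\Big(\Big|\sum_i x_i\Big|\ge t\Big)\le\sum_i p\big(x_i^2\ge(1-2\theta)t^2\big)+\frac{3v^2}{\theta^2t^4}.$$

**Proof:** By scaling, take $t=1$. Put

$$A=\sum_i x_i^2,\qquad B=\sum_{i\ne j}x_ix_j,\qquad Q=\sum_{i\ne j}x_i^2x_j^2 .$$

Independence gives $\mathbb EB^2\le2v^2$ and $\mathbb EQ\le v^2$. By Markov's inequality, both $B\le\theta$ and $Q\le\theta(1-\theta)$ hold outside an event of probability at most $3v^2/\theta^2$.

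Suppose that both hold and that $|\sum_i x_i|\ge1$. Then $A\ge1-B\ge1-\theta$. Since $\sum_i x_i^4=A^2-Q$,

$$\max_i x_i^2\ge\frac{\sum_i x_i^4}{A}=A-\frac QA\ge1-2\theta .$$

A union bound finishes the proof. $\square$

The lemma suggests that the cost of a random weight depends on its tail, and much less on its second moment. Let $\mu\ne0$, $\gamma_i\ge0$ and $T>0$ satisfy $\sum_i\gamma_i|\mu_i|\le T$. We call a random vector $W$ a *Pareto direction with scales $\gamma_i$ and gap $T$* if

$$W_i\mu_i\ge0,\qquad p(|W_i|\ge u)\le\frac{\gamma_i^2}{u^2}\quad(u>0),\qquad W^\top\mu\ge T\ \text{ almost surely}.\tag{3}$$

For $0<\theta<1$, let $W'$ be obtained by clipping each $|W_i|$ at $\gamma_i/\theta^2$, keeping its sign. Let $W^\theta$ have the law of $W'$ conditioned on the event

$$G=\{W'^\top\mu\ge(1-\theta)T\}.$$

In particular, $W^\theta$ is never orthogonal to $\mu$. Normalizing it to unit length changes none of the events below.

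**Theorem 1 (Projection Concentration for Pareto Directions).** *Let $0<\theta\le1/10$. Let $\xi$ be a centered random vector with independent components, independent of $W^\theta$, and suppose that*

$$\eta:=T^{-2}\sum_i\gamma_i^2\operatorname{Var}\xi_i\le\theta^7 .$$

*Then*

$$p\big(|\xi^\top W^\theta|\ge\mu^\top W^\theta\big)\le(1+22\theta)\,\eta .$$

**Proof:** Dividing $W$ and $\gamma$ by $T$, we may take $T=1$. By (3),

$$\mathbb E\big[(W-W')^\top\mu\big]\le\sum_{i:\gamma_i>0}|\mu_i|\int_{\gamma_i/\theta^2}^\infty\frac{\gamma_i^2}{u^2}\,du\le\theta^2 .$$

The variable on the left is nonnegative, so Markov's inequality gives $p(G)\ge1-\theta$. Taking $W'$ independent of $\xi$, the probability in the theorem is therefore at most

$$(1-\theta)^{-1}\,p\big(|\xi^\top W'|\ge1-\theta\big).$$

Apply Lemma 1 conditionally on $W'$, with $t=1-\theta$, and average over $W'$. For the first term, condition on $\xi_i$ and use (3):

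$$\sum_i p\big(W_i'^2\xi_i^2\ge(1-2\theta)(1-\theta)^2\big)\le\frac{\eta}{(1-2\theta)(1-\theta)^2}.$$

For the second term, $v=\sum_iW_i'^2\operatorname{Var}\xi_i$, and

$$\mathbb EW_i'^4\le\int_0^{\gamma_i/\theta^2}4u\gamma_i^2\,du=\frac{2\gamma_i^4}{\theta^4}.$$

Minkowski's inequality gives $\mathbb Ev^2\le2\eta^2/\theta^4$. The second term is thus at most $6\eta^2\theta^{-6}(1-\theta)^{-4}\le6\theta\eta(1-\theta)^{-4}$. Altogether, the probability is at most

$$\frac{\eta}{(1-2\theta)(1-\theta)^3}+\frac{6\theta\eta}{(1-\theta)^5}\le\frac{1+6\theta}{1-5\theta}\,\eta\le(1+22\theta)\eta .\qquad\square$$

This is where the factor four comes from. If $U$ is uniform on $(0,1)$, the weights $\gamma$ and $\gamma U^{-1/2}$ obey the same tail bound in (3), but the second has twice the mean. Since the gap must be large almost surely, the weights of different coordinates have to compensate for one another. The following known result says how well this can be done.

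**Lemma 2** ([2, Theorem 2(ii) and Proposition 3, with $t=0$]). *Let $q_1,\dots,q_n$ be the quantile functions of distributions that have decreasing densities on their supports. There are random variables $P_1,\dots,P_n$ with these distributions such that, almost surely,*

$$\sum_iP_i\ge\inf_\beta\sum_{i=1}^n\frac1{\beta_0}\int_{\beta_i}^{\beta_i+\beta_0}q_i(1-u)\,du .$$

*The infimum is over $\beta_0>0$ and $\beta_1,\dots,\beta_n\ge0$ with $\sum_{j=0}^n\beta_j=1$.*

For a vector $d$ with positive entries, write $N=N(d)$, let $r$ be the minimizer in (2), and set

$$R_i=\sqrt{d_i^2+r^2},\qquad c_i=\frac{d_i^2}{R_iN}.\tag{4}$$

By (A2), $c_i=d_i\,\partial_iN/N$ and $\sum_ic_i=1$.

**Theorem 2 (Coupling of Pareto Weights).** *There are random variables $U_1,\dots,U_n$, each uniform on $(0,1)$, such that*

$$\sum_i d_i\sqrt{c_i/U_i}\ge N(d)\quad\text{almost surely}.$$

**Proof:** The case $n=1$ is immediate. For $n=2$ we have $c_i=d_i/N$. Take $U_2=1-U_1$. Jensen's inequality gives $\sum_ic_i(U_i/c_i)^{-1/2}\ge(U_1+U_2)^{-1/2}=1$, as required.

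Let $n\ge3$, so that $r>0$. Put

$$a_i=R_i-r,\qquad b_i=R_i+r,\qquad\kappa_i=d_i\sqrt{c_i}=\frac{a_ib_i}{\sqrt{R_iN}} .$$

The variable $\kappa_iU^{-1/2}$ has the decreasing density $2\kappa_i^2y^{-3}$ on $[\kappa_i,\infty)$. By Lemma 2, it suffices to show that

$$\Psi(\beta):=\sum_i\kappa_i\int_0^1(\beta_i+t\beta_0)^{-1/2}\,dt=\sum_i\frac{2\kappa_i}{\sqrt{\beta_i}+\sqrt{\beta_i+\beta_0}}\ \ge\ N$$

for all admissible $\beta$. Consider the point

$$\beta_0^*=\frac{4r}N,\qquad\beta_i^*=\frac{a_i^2}{R_iN},\qquad\text{for which}\quad\beta_i^*+\beta_0^*=\frac{b_i^2}{R_iN}.$$

It is admissible, because (A1) gives

$$\sum_i\frac{a_i^2}{R_i}=\sum_ia_i-r\sum_i\frac{a_i}{R_i}=N-4r .$$

By (A2),

$$\Psi(\beta^*)=\sum_i\frac{2a_ib_i}{a_i+b_i}=\sum_i\frac{d_i^2}{R_i}=N .$$

For $1\le i\le n$,

$$\partial_i\Psi(\beta^*)=\frac{\kappa_i}{\beta_0^*}\Big((\beta_i^*+\beta_0^*)^{-1/2}-(\beta_i^*)^{-1/2}\Big)=\frac{a_i-b_i}{\beta_0^*}=-\frac N2 .$$

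The function $\Psi$ is homogeneous of degree $-1/2$, so Euler's identity gives $\partial_0\Psi(\beta^*)=-N/2$ as well. Its integral form shows that it is convex. Hence

$$\Psi(\beta)\ge N-\frac N2\sum_{j=0}^n(\beta_j-\beta_j^*)=N .\qquad\square$$

## 3 Sharp Stochastic Projection Separability

Throughout this section, $X$ and $Y$ are independent, each has independent components, and their means are fixed with $\mu=\mu_X-\mu_Y\ne0$. For a family of such pairs, define

$$\mathcal E=\sup_{X,Y}\ \inf_w\ \operatorname{err}(w),\qquad\overline{\mathcal E}=\inf_W\ \sup_{X,Y}\ \mathbb E\operatorname{err}(W).$$

In $\mathcal E$ the direction is chosen with full knowledge of the two distributions. In $\overline{\mathcal E}$ it is random, independent of the data, and its law is the same for the whole family. Clearly $\mathcal E\le\overline{\mathcal E}$.

We first construct a product measure that is bad in every direction. Its jumps are spread over a range of sizes, so that lowering some weights and raising others does not reduce the chance of a decisive jump.

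**Lemma 3.** *Let all $d_i>0$, put $N=N(d)$, and suppose that $\theta:=N^{-2/3}\le1/36$. There are independent shifted compound Poisson variables $\zeta_i$, with $\mathbb E\zeta_i=1$ and $\operatorname{Var}\zeta_i\le d_i^{-2}$, such that*

$$p\Big(\sum_iy_i\zeta_i\le0\Big)\ge\frac{1-36\theta}{N^2}\qquad\text{for every }y\in\mathbb R^n .$$

*If the $d_i$ are equal, the $\zeta_i$ are identically distributed.*

**Proof:** *Construction.* Let $r_*$ be the minimizer in (2), and put

$$r=r_*+\theta N,\qquad a_i=\sqrt{d_i^2+r^2}-r,\qquad T=2r+\sum_ia_i .$$

The function minimized in (2) has derivative at most $2$, so $N\le T\le(1+2\theta)N$. The numbers $\alpha_i=a_i/T$ and $h=2r/T$ satisfy

$$h+\sum_i\alpha_i=1,\qquad\alpha_i(\alpha_i+h)=\frac{d_i^2}{T^2},\qquad h\ge\theta .\tag{5}$$

Set $k=1+2\theta$ and $D=\big((1+\theta)k^2T^2\big)^{-1}$. Then

$$(1-9\theta)N^{-2}\le D\le\theta^3 .\tag{6}$$

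Let $I_i=[\alpha_i,\alpha_i+h]$ and $I_i'=I_i\cap(\alpha_i/\theta,\infty)$. Take mutually independent Poisson processes $\Pi_i$ on $I_i$ and $\Pi_i'$ on $I_i'$, all of intensity $D/h$. Define

$$J_i=\sum_{g\in\Pi_i}\frac kg,\qquad J_i'=\sum_{g\in\Pi_i'}\frac kg,\qquad m_i=\mathbb E(J_i-J_i'),\qquad\zeta_i=1+m_i-J_i+J_i' .$$

*Moments.* We have $\mathbb E\zeta_i=1$ and

$$0\le m_i\le\frac{kD}h\log\frac1\theta\le2\theta^2\log\frac1\theta\le\theta .$$

Also,

$$\operatorname{Var}J_i=\frac{Dk^2}{\alpha_i(\alpha_i+h)}=\frac1{(1+\theta)d_i^2},\qquad
\operatorname{Var}J_i'=\frac{Dk^2}h\,\frac{(\alpha_i+h-\alpha_i/\theta)_+}{(\alpha_i/\theta)(\alpha_i+h)}\le\theta\operatorname{Var}J_i .$$

Thus $\operatorname{Var}\zeta_i\le d_i^{-2}$.

*The noise.* Fix $y$ and put $H=\sum_iy_i(J_i'-J_i)$. Let $H_0$ be the same sum after deleting, for each $i$, the points of $\Pi_i$ outside $I_i'$. Then $H_0$ is a symmetric compound Poisson variable, and

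$$p(H\ne H_0)\le\frac Dh\sum_i\frac{\alpha_i}\theta\le\theta .\tag{7}$$

Write $y_i^\pm$ for the positive and negative parts of $y_i$. If $\sum_iy_i^-\ge2\sum_iy_i^+$, then $\sum_iy_i(1+m_i)\le0$. The required probability is then at least $p(H\le0)\ge\frac12-\theta>N^{-2}$.

Otherwise, rescale $y$ so that $\sum_iy_i^+=1$. Then $\|y\|_1\le3$ and $\sum_iy_i(1+m_i)\le1+\theta$. Let $\nu$ be the Lévy measure of $H_0$. Use a union bound for the jumps larger than $\theta$ in absolute value, and Chebyshev's inequality for the sum of the others. This gives

$$p(H_0>\theta)\le\int\min\Big(1,\frac{x^2}{\theta^2}\Big)d\nu(x)\le\frac{2D}h\sum_i\int_0^\infty\min\Big(1,\frac{k^2y_i^2}{\theta^2g^2}\Big)dg=\frac{4kD\|y\|_1}{h\theta}\le24\theta .\tag{8}$$

*A decisive jump.* Regard $(\Pi_i)$ as one Poisson process on the disjoint union of the $I_i$. By (5), $\sum_i(y_i-\alpha_i)_+\ge1-\sum_i\alpha_i=h$. The set $\{(i,g):g\in I_i,\ g\le y_i\}$ therefore has total intensity

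$$\frac Dh\sum_i\min\big(h,(y_i-\alpha_i)_+\big)\ge D .$$

Choose a subset $S$ of it with intensity exactly $D$. Each point of the process in $S$ contributes at most $-k$ to $H$.

Let $H_1$ be $H$ with these contributions removed. It is independent of the points in $S$. By (7) and (8), $p(H_1\le\theta)\ge1-25\theta-D$. If $S$ contains a point and $H_1\le\theta$, then

$$\sum_iy_i\zeta_i\le(1+\theta)-k+\theta=0 .$$

This event has probability at least $(1-e^{-D})(1-25\theta-D)\ge D(1-26\theta)$. The claim follows from (6). $\square$

**Theorem 3 (Sharp Stochastic Projection Separability).** *Consider all pairs with $\operatorname{Var}X_i\le\sigma_i^2$ and $\operatorname{Var}Y_i\le\rho_i^2$. Let $s_i^2=\sigma_i^2+\rho_i^2>0$, $d_i=|\mu_i|/s_i$ and $N=N(d)$. In every dimension,*

$$\frac{1-36N^{-2/3}}{N^2}\le\mathcal E\le\overline{\mathcal E}\le\frac{1+30N^{-2/7}}{N^2}.\tag{9}$$

*In contrast, every fixed direction $w$ satisfies $\sup_{X,Y}\operatorname{err}(w)\ge1/(3+\|d\|_2^2)$.*

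**Proof:** Coordinates with $\mu_i=0$ receive weight zero in the upper bound and are made constant in the lower bound. They do not affect $N$. For (9) we may therefore assume that all $d_i>0$.

For the upper bound, put $\theta=N^{-2/7}$. If $\theta>1/10$, Fisher's direction and (A3) give $\overline{\mathcal E}\le\|d\|_2^{-2}\le4/N^2\le(1+30\theta)/N^2$. If $\theta\le1/10$, take the $U_i$ of Theorem 2 and set

$$W_i=\frac{\operatorname{sign}\mu_i}{s_i}\sqrt{\frac{c_i}{U_i}},\qquad\gamma_i=\frac{\sqrt{c_i}}{s_i}.$$

By Cauchy–Schwarz and (A3), $\sum_i\gamma_i|\mu_i|\le\|d\|_2\le N$. Thus $W$ is a Pareto direction with gap $N$. For $\xi=X-Y-\mu$ we have $\eta\le N^{-2}\sum_ic_i=\theta^7$. An error along $W^\theta$ implies $|\xi^\top W^\theta|\ge\mu^\top W^\theta$, so Theorem 1 gives the upper bound.

For the lower bound, we may assume $N^{-2/3}\le1/36$ and take the $\zeta_i$ of Lemma 3. Split the Poisson processes of coordinate $i$ into independent parts, in the proportions $\sigma_i^2/s_i^2$ and $\rho_i^2/s_i^2$. This writes $\zeta_i-1=\zeta_i^X+\zeta_i^Y$ with independent centered summands, whose variances are in the same proportions. The pair

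$$X_i=\mu_{X,i}+\mu_i\zeta_i^X,\qquad Y_i=\mu_{Y,i}-\mu_i\zeta_i^Y$$

is admissible, and $w^\top(X-Y)=\sum_iw_i\mu_i\zeta_i$. Lemma 3 now applies to every $w$.

Finally, fix $w$ and normalize it by $\sum_iw_i^2s_i^2=1$, so that $w^\top\mu\le\|d\|_2$. Let $u>1$ solve $u-1/u=\|d\|_2$. Let the $K_i$ be independent Poisson variables with means $w_i^2s_i^2/u^2$. Splitting as above, we obtain an admissible pair with $w_i(X_i-Y_i-\mu_i)=-u(K_i-\mathbb EK_i)$. Then $w^\top(X-Y)\le u(1-\sum_iK_i)$, and hence

$$\operatorname{err}(w)\ge1-e^{-1/u^2}\ge\frac1{1+u^2}\ge\frac1{3+\|d\|_2^2}.\qquad\square$$

The asymptotic gain over (1) is $N(d)^2/\|d\|_2^2$. With two coordinates, $N(d)=d_1+d_2$. With $n\ge2$ equally informative coordinates, the gain is $4(1-1/n)$. No fixed direction realizes this gain over the whole family, but a random one does. To first order, knowing the distributions brings no further benefit in the worst case.

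The theorem also covers the midpoint discriminant $\ell(x)=w^\top\big(x-\frac{\mu_X+\mu_Y}2\big)$ of [16]. Suppose $\sigma_i=\rho_i$, and replace one class by a point mass at the midpoint. This changes $d$ to $d/\sqrt2$. The worst-case misclassification probability of each class is then $(2+o(1))/N(d)^2$, and the same random direction serves both classes.

We now pass to the model of [16], in which only the total variances are bounded. Define

$$\Lambda(\mu)=\min\Big\{N\big((\mu_i/\tau_i)_i\big):\ \tau_i>0,\ \sum_i\tau_i^2=1\Big\},$$

where $i$ ranges over the support of $\mu$. The minimum exists because the objective tends to infinity when some $\tau_i\to0$.

**Theorem 4 (Separability under Bounded Total Variance).** *Consider all pairs with $\sum_i\operatorname{Var}X_i\le V_X$ and $\sum_i\operatorname{Var}Y_i\le V_Y$, and let $V=V_X+V_Y>0$. Then (9) holds with $N$ replaced by $\Lambda(\mu)/\sqrt V$. With $\Phi$ the standard normal distribution function,*

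$$\Phi\big(-\|\mu\|_1/\sqrt V\big)\le\mathcal E\le\overline{\mathcal E}\le V/\|\mu\|_1^2 .\tag{10}$$

*For $n\ge2$,*

$$\max\big\{\|\mu\|_1^2,\ 4(\|\mu\|_1^2-\|\mu\|_2^2)\big\}\le\Lambda(\mu)^2\le4\Big(1-\frac1n\Big)\|\mu\|_1^2 .\tag{11}$$

**Proof:** Write $d_i=|\mu_i|/\tau_i$. By (A3), $N(d)\ge\|d\|_2\ge\sum_id_i\tau_i=\|\mu\|_1$. By Cauchy–Schwarz and (A4),

$$\|\mu\|_1^2=\Big(\sum_id_i\tau_i\Big)^2\le\sum_i\tau_i^2\Big(d_i^2+\frac{N(d)^2}4\Big)=\|\mu\|_2^2+\frac{N(d)^2}4 .$$

The choice $\tau_i^2=|\mu_i|/\|\mu\|_1$ gives $\|d\|_2=\|\mu\|_1$, and (A3) then gives the upper bound in (11). In particular, $\|\mu\|_1\le\Lambda\le2\|\mu\|_1$, and this also holds for $n=1$.

For the same $\tau$, take Gaussian classes with variances $V_X\tau_i^2$ and $V_Y\tau_i^2$ on the support of $\mu$ and zero elsewhere. Their best direction has error $\Phi(-\|\mu\|_1/\sqrt V)$. Chebyshev's inequality along $w_i=\operatorname{sign}\mu_i$ gives the other side of (10).

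Now let $\tau$ be a minimizer. Theorem 3 with $\sigma_i^2=V_X\tau_i^2$ and $\rho_i^2=V_Y\tau_i^2$ gives the lower bound in (9).

For the upper bound, (4) and (A2) show that the derivative of $N(d)$ with respect to $\tau_i$ is $-N(d)c_i/\tau_i$. The Lagrange condition makes $c_i$ proportional to $\tau_i^2$. Both sum to one, so $c_i=\tau_i^2$ and $d_i\sqrt{c_i}=|\mu_i|$. By Theorem 2,

$$W_i=\frac{\operatorname{sign}\mu_i}{\sqrt{U_i}}\tag{12}$$

is a Pareto direction with all scales equal to $1$ and gap $\Lambda$. For every admissible pair, $\eta\le V/\Lambda^2$. Put $\theta=(V/\Lambda^2)^{1/7}$. If $\theta\le1/10$, apply Theorem 1. Otherwise, use (10) and $\Lambda\le2\|\mu\|_1$. $\square$

Theorem 4 has three consequences for the questions raised in [16].

1. **Criterion for separability.** By (10), the worst-case error tends to zero if and only if $\|\mu\|_1^2/V\to\infty$. Distinct means and a non-singular direction are therefore not enough, and Theorem 4 of [16] does not hold as stated. For example, let $\mu=e_1$, let the first coordinates be Gaussian, and let the others be constant. The error is then at least $\Phi(-V^{-1/2})$ in every dimension and direction. The argument in [16] applies a concentration theorem for a fixed radius to the radius $w^\top\mu/2$, which depends on $w$ and $n$.

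2. **Optimal direction.** The truncation $W^\theta$ of (12) is asymptotically minimax. When the mean difference is spread out, in the sense that $\|\mu\|_2=o(\|\mu\|_1)$, and $\|\mu\|_1^2/V\to\infty$, its worst-case error is $(1+o(1))V/(4\|\mu\|_1^2)$.

3. **Minimal embedding dimension.** Fix $V$ and $\Delta>0$. Let $n(\epsilon)$ be the least dimension in which some $\mu$ with $\|\mu\|_2=\Delta$ guarantees $\mathcal E\le\epsilon$. By (11), $\Lambda^2\le4(n-1)\Delta^2$ for $n\ge2$, with equality when all $|\mu_i|$ are equal. By (10), $\mathcal E\to0$ forces $\Lambda\to\infty$, so both sides of (9) are asymptotically tight. Hence
$$n(\epsilon)=(1+o(1))\,\frac{V}{4\epsilon\Delta^2}\qquad(\epsilon\to0).$$

For identically distributed coordinates, the weights can be explicit and deterministic. With variance at most one, the worst-case confidence radius of the sample mean at level $1-\delta$ is $(1+o(1))/\sqrt{n\delta}$ as $\delta\to0$ [3]. Unequal weights halve it.

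**Theorem 5 (Optimal Weighted Mean).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with variance at most one. Let $w_i=(i+\delta n)^{-1/2}$. As $n\to\infty$ and $\delta\to0$, uniformly in the distribution,*

$$p\left(\Big|\frac{\sum_iw_i\xi_i}{\sum_iw_i}\Big|\ge\frac{1/2+o(1)}{\sqrt{n\delta}}\right)\le\delta .$$

*No weights achieve a constant smaller than $1/2$, even if they depend on the distribution.*

**Proof:** Comparison with integrals gives

$$\sum_iw_i\ge2\sqrt n\,\big(1-\sqrt{\delta+1/n}\big),\qquad\sum_iw_i^2\le K:=\log(1+1/\delta).$$

For $x>0$ we have $\sum_ip(w_i^2\xi_i^2\ge x)\le\sum_{i\ge1}p(\xi_1^2\ge ix)\le1/x$. Apply Lemma 1 with $\theta=\delta^{1/4}$ and $t^{-2}=\delta(1-\theta)(1-2\theta)$. For small $\delta$,

$$p\Big(\Big|\sum_iw_i\xi_i\Big|\ge t\Big)\le\delta\,(1-\theta+3K^2\theta^2)\le\delta .$$

This proves the first claim.

For the second, fix $0<c<1/2$ and apply Lemma 3 with all $d_i$ equal to $x=c/\sqrt{n\delta}$. By (A3), $N^2=4c^2(1-1/n)/\delta\to\infty$. The variables $\xi_i=x(1-\zeta_i)$ are i.i.d. and centered, with variance at most one. For any weights with sum one,

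$$p\Big(\sum_iw_i\xi_i\ge x\Big)=p\Big(\sum_iw_i\zeta_i\le0\Big)\ge\frac{(1-o(1))\,\delta}{4c^2}>\delta .\qquad\square$$

## 4 Discussions and Perspectives

For uncorrelated components, worst-case linear separability is measured by the Mahalanobis distance. For independent components, it is measured by the Akemann–Ostrand norm. Equivalently, the largest halfspace depth of a distant point $x$, over centered product measures with variances at most one, is $(1+o(1))/N(x)^2$, uniformly in the dimension.

These are worst-case statements for small errors. For Gaussian classes, Fisher's direction remains optimal, and Pareto weights increase the variance of the projection. We have not optimized the constants or exponents in the remainders of (9), and the upper bound as stated improves on (1) only when $N$ is large.

Three questions remain. The first is the true order of the remainder in (9). The second is to find an explicit sampler for the coupling of Theorem 2 when $n\ge3$, since we obtain it from an existence theorem. The third is whether a direct argument on the free group explains why the same norm appears in both problems.

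## References

[1] C. A. Akemann and P. A. Ostrand. Computing norms in group C\*-algebras. *Amer. J. Math.* 98, 1976.

[2] J. Blanchet, H. Lam, Y. Liu and R. Wang. Convolution bounds on quantile aggregation. *Operations Research*; arXiv:2007.09320. Statement numbers refer to the arXiv version of March 2021.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

[4] E. Delage, D. Kuhn and W. Wiesemann. "Dice"-sion-making under uncertainty: when can a random decision reduce risk? *Management Science* 65, 2019.

[5] S. Dutta, A. K. Ghosh and P. Chaudhuri. Some intriguing properties of Tukey's half-space depth. *Bernoulli* 17, 2011.

[6] P. Embrechts and G. Puccetti. Bounds for functions of dependent risks. *Finance and Stochastics* 10, 2006.

[7] A. N. Gorban and I. Y. Tyukin. Stochastic separation theorems. *Neural Networks* 94, 2017.

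[8] B. Grechuk, A. N. Gorban and I. Y. Tyukin. General stochastic separation theorems with optimal bounds. *Neural Networks* 138, 2021.

[9] M. Huber. Halving the bounds for the Markov, Chebyshev, and Chernoff inequalities using smoothing. arXiv:1803.06361.

[10] G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya and M. I. Jordan. Minimax probability machine. *Advances in Neural Information Processing Systems* 14, 2001.

[11] A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Ann. Math. Statist.* 31, 1960.

[12] A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

[13] S. Singha, M. Kratz and S. Vadlamani. Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths. arXiv:2306.10789.

[14] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika* 107, 2020.

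[15] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41, 2016.

[16] L. Zhang. Stochastic separability of embedding manifolds. arXiv:2608.22874, 2026.

## Appendix A. Identities and Inequalities for the Norm $N$

Let $F(d,r)$ be the expression minimized in (2). It is jointly convex and positively homogeneous, and $F\ge2r$. It does not depend on the signs of the $d_i$, and zero coordinates contribute nothing. We may therefore assume that all $d_i>0$. Put $R_i=\sqrt{d_i^2+r^2}$ and $a_i=R_i-r$. Then

$$\partial_rF=2-\sum_i\frac{a_i}{R_i},\qquad\partial_r^2F=\sum_i\frac{d_i^2}{R_i^3}>0 .$$

The first derivative increases from $2-n$ at $r=0$ towards $2$. For $n\le2$, the minimizer is $r=0$ and $N=\sum_id_i$. For $n\ge3$, it is the unique $r>0$ with

$$\sum_i\frac{a_i}{R_i}=2,\tag{A1}$$

and it is smooth in $d$ by the implicit function theorem. From now on, $r$ is the minimizer. In both cases, differentiation and Euler's identity give

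$$\partial_iN=\frac{d_i}{R_i},\qquad\sum_i\frac{d_i^2}{R_i}=N .\tag{A2}$$

Since $d_i^2=a_i(a_i+2r)\le a_iN$ and $\sum_ia_i\le N$, we have $\|d\|_2\le N$. For $n\ge2$, put $q=\|d\|_2/\sqrt n$. Concavity of the square root gives

$$F(d,z)\le n\sqrt{q^2+z^2}-(n-2)z\qquad(z\ge0),$$

with equality when the $d_i$ are equal. The right side has minimum $2q\sqrt{n-1}$, attained at $z=q(n-2)/(2\sqrt{n-1})$. Hence

$$\|d\|_2\le N(d)\le2\sqrt{1-1/n}\;\|d\|_2\qquad(n\ge2),\tag{A3}$$

with equality on the right when the $d_i$ are equal. For $n=1$, $N(d)=\|d\|_2$.

Finally, rescale so that $N=1$, and put $s=2r$, so that $\sum_ia_i=1-s$. The elementary inequality $4(a_i+s)(1-a_i-s)\le1$ rearranges to

$$\frac{4a_i(a_i+s)}{1+4a_i(a_i+s)}\le\frac{a_i}{1-s}.$$

Since $a_i(a_i+s)=d_i^2$, summing over $i$ and undoing the scaling gives

$$\sum_i\frac{d_i^2}{d_i^2+N(d)^2/4}\le1 .\tag{A4}$$
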